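\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\VAR}{\mathrm{VAR}}
\numberwithin{equation}{section}

\title{The size of the fluctuation of the LCS of two sequences of i.i.d.\ blocks of any bounded, non-constant length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Take two independent binary sequences whose blocks (maximal runs of one letter) have i.i.d.\ lengths with a common law. We prove that the length of the Longest Common Subsequence (LCS) of their first $n$ letters has variance of order $n$ whenever the block length is bounded and not constant. Matzinger and Torres obtained this order for the uniform law on $\{l-1,l,l+1\}$ with $l$ large. For other weights on these three lengths it was known under the hypothesis that a certain random modification is biased. Our modification rearranges the blocks of a long pattern, and we prove that it is biased for every law in the class above.
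\end{abstract}

\section{Model and main results}

A {\it block} of a binary sequence is a maximal run of equal letters. Let $B$ be a random positive integer. We build $X^\infty$ by tossing a fair coin for its first letter and giving its successive blocks independent lengths distributed as $B$. Let $Y^\infty$ be an independent copy. We write $L(x,y)$ for the length of an LCS of two finite words, and
\[L_n:=L(X_1\ldots X_n,\;Y_1\ldots Y_n).\]

\begin{example}
Let $B$ take the values $1$ and $3$. The lengths $3,1,1,3$ with first letter $1$ give $X^\infty=11101000\cdots$. The lengths $1,3,3,1$ with first letter $0$ give $Y^\infty=01110001\cdots$. Here $L_8=6$, attained by $111000$.
\end{example}

For i.i.d.\ letters, Steele \cite{St} proved $\VAR[L_n]=O(n)$, and Waterman \cite{W} conjectured that this is the true order. Matzinger and Torres studied the block model with $B$ uniform on $\{l-1,l,l+1\}$. They showed in \cite{MT2} that $\VAR[L_n]=\Theta(n)$ if giving length $l$ to one random short block and one random long block raises the score, in conditional mean and with very high probability. In \cite{MT1} they proved this hypothesis for large $l$, and reported a numerical verification for $l\ge6$. Lember, Matzinger and Torres \cite{LMT} extended the conditional theorem to arbitrary weights on the three lengths. They expected the linear order to hold for those weights, and for any finite range of lengths. We confirm both expectations.

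\begin{theorem}\label{main}
If $B$ is bounded and not constant, then $\VAR[L_n]=\Theta(n)$ as $n\to\infty$.
\end{theorem}

No bias is assumed, and the blocks need not be long. In particular the theorem covers the model of \cite{MT2} for every $l\ge2$, and all laws with two values. For constant $B$ the variance is bounded. The constants in the theorem depend on the law of $B$ and are not explicit. Unbounded laws, such as the geometric one, are not treated.

As in \cite{BM,LM,MT2}, the lower bound comes from a biased modification, though not from the one of \cite{MT2}. Ours is closer to that of Amsalu, Houdr\'e and Matzinger \cite{AHM}, who insert atypical substrings artificially and assume regularity of the mean curve. We must use patterns which occur naturally. These are exponentially rare, so an optimal alignment might pair them with rare favourable parts of the other sequence. We exclude this by counting nearly optimal alignments.

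Changing the environment along an optimal path is an idea from first passage percolation \cite{BK}. The piecewise linear structure attached to a periodic word goes back to the frog dynamics of Bukh and Cox \cite{BC}. The final perturbation of size $n^{-1/2}$ is in the spirit of Chatterjee \cite{Ch}. We prove what we need of these ideas. Our constant tool is the following form of the Azuma--Hoeffding inequality \cite{McD}.

\begin{theorem}\label{bd}
Let $F$ be a function of $q$ independent variables which changes by at most $a$ when one of them changes. Then $\PP(|F-\E F|\ge v)\le2\exp(-2v^2/(qa^2))$ for all $v>0$.
\end{theorem}

\section{Effect of a rearrangement on the fluctuation}

Subsection \ref{cells} collects facts about the mean curve. In subsection \ref{periodic} we build a word $w$ and a rearrangement $w'$ which scores better against typical text. In subsections \ref{boost} and \ref{bias} we show that most occurrences of $w$ do face typical text. Subsection \ref{end} turns this bias into variance. Constants $c,C>0$ may depend on the law of $B$ and on objects already fixed.

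\subsection{Cells, optimal paths and the mean curve}\label{cells}

If the two first letters differ, deleting the first block of $Y^\infty$ changes $L_n$ by $O(1)$. By symmetry we may therefore let both sequences start with $0$. Changing one block length changes $L_n$ by $O(1)$, so theorem \ref{bd} gives $\VAR[L_n]=O(n)$. It remains to prove the lower bound.

Fix two possible values $l_-<l_+$ of $B$. A {\it cell} is a block of $0$'s followed by a block of $1$'s, both of possible lengths. The two sequences consist of i.i.d.\ cells, whose mean length we call $\mu$ and whose maximal length we call $\Lambda$. Unless stated otherwise, words are made of cells. A word $x$ has $|x|$ letters and $\#x$ cells, and $X(i,j]$ consists of the cells $i+1,\dots,j$ of $X^\infty$. Inserting, deleting or replacing a cell changes $L$ by at most $\Lambda$.

By superadditivity the limit
\[\gamma(p,q):=\lim_{k\to\infty}k^{-1}\E L(X(0,pk],Y(0,qk])\]
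exists. It is concave, homogeneous, symmetric and Lipschitz. Moreover $\E L(X(0,M],Y(0,N])$ lies between $\gamma(M,N)-o(M+N)$ and $\gamma(M,N)$. Put $f(\theta):=\gamma(1,\theta)$.

A {\it box} is a rectangle $(i,i+M]\times(j,j+N]$. It has width $M$, height $N$, {\it size} $M+N$ and {\it slope} $N/M$. Its {\it content} is the corresponding pair of words, and its {\it score} is their LCS length. Rounding an optimal alignment to cell boundaries gives a monotone lattice path across the box, with unit steps, such that
\begin{equation}\label{cut}
\text{cutting at any $q$ of its points gives boxes whose scores add up to at least }L-Cq .
\end{equation}
We fix one such path for each content and call it the {\it optimal path}.

The next lemma is a union bound over cuts, of the kind used in \cite{AHM}.

\begin{lemma}\label{part}
Let $x_1,\dots,x_r$ be independent words, each made of at most $2M$ independent cells, and independent of $Y^\infty$. Let $F(x,y)$ change by at most $\Lambda$ when a cell is replaced. For non-random cuts $0\le j_0\le\dots\le j_r\le C_0rM$ put $y_k=Y(j_{k-1},j_k]$. Then, for $M\ge2$,
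\[\E\max_{\rm cuts}\sum_{k=1}^r\big|F(x_k,y_k)-\E F(x_k,y_k)\big|\le Cr\sqrt{M\log M}.\]
\end{lemma}

\begin{proof}
For fixed cuts, theorem \ref{bd} shows that the sum has mean at most $C\sum_k\sqrt{M+\#y_k}\le Cr\sqrt M$ and Gaussian tails on the scale $\sqrt{rM}$. There are at most $(CM)^{r+1}$ choices of cuts.
\end{proof}

\begin{lemma}\label{tangent}
There is $\theta_*>1$ such that $f(\theta)=\mu$ exactly when $\theta\ge\theta_*$. The left derivative of $f$ at $\theta_*$ is zero.
\end{lemma}

\begin{proof}
Embed a fixed binary word greedily into $Y^\infty$. A run of length $k$ uses up $2T_k-1$ blocks, where $T_k$ is the number of copies of $B$ needed to reach the sum $k$. These numbers are independent for different runs. Let $\theta_*$ be the mean of $2T_k-1$ when $k$ is drawn as $B$. Then $\theta_*>1$, and $f(\theta)=\mu$ for $\theta\ge\theta_*$.

Let $\theta<\theta_*$. Deleting at most $\epsilon M$ letters from $X(0,M]$ leaves all but $3\epsilon M$ of its runs intact. For a typical $X^\infty$ and small $\epsilon$, the resulting word therefore embeds in $Y(0,\theta M]$ with probability at most $e^{-cM}$, where $c$ does not depend on $\epsilon$. There are $e^{O(\epsilon\log(1/\epsilon))M}$ choices of deleted letters. Hence $f(\theta)<\mu$.

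Now fix an integer $k$. Let $p$ be the list of $R=k(k+1)$ lengths made of $k$ groups, each consisting of one $l_+$ followed by $k$ copies of $l_-$. Let $p'$ be the same list with its first entry changed to $l_-$. Embed $p$ greedily into a sequence starting with $p'$, and consider the number of blocks used minus the number embedded. This lag never decreases, and it is positive after the first block. While it is at most $k$, every further $l_+$ meets an $l_-$ and increases it. So at least $R+k$ blocks are used. Pairing the blocks one to one instead uses $R$ blocks and loses at most $\Lambda$ letters.

Process $X^\infty$ in rounds of $R$ blocks. Pair one to one if the next $R$ lengths in the two sequences are $p$ and $p'$, which has some probability $q>0$. Otherwise embed greedily. Every inspected block is used up, so the rounds are i.i.d., and
\[f(\theta_*-qk/R)\ge\mu-2q\Lambda/R.\]
By concavity the left derivative at $\theta_*$ is at most $2\Lambda/k$. Let $k\to\infty$.
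\end{proof}

Slopes in $(1/\theta_*,\theta_*)$ are called {\it interior}. For them $\gamma(M,N)<\mu\min(M,N)$. Define the {\it density} of a box as $\gamma(M,N)/(M+N)$, and put $\kappa_0:=\mu/(1+\theta_*)$. Lemma \ref{tangent}, symmetry and concavity have two consequences. A slope is interior exactly when the density exceeds $\kappa_0$. Also, a supporting line of $f$ at an interior point touches $f$ only at interior points.

We can thus fix three compact intervals $I_0,I_1,I_2$ of interior slopes as follows.
\begin{itemize}
\item The line $f(1)(1+\theta)/2$, which supports $f$ at $1$, exceeds $f$ by a positive constant outside $I_0$.
\item All supporting lines at points of $I_0$ exceed $f$ by a common positive constant outside $I_1$. We fix $c_0>0$ such that
\begin{equation}\label{c0}
f(\theta)\le\mu-2c_0\quad\text{and}\quad\gamma(2,\theta)-f(\theta)\ge2c_0\qquad(\theta\in I_1).
\end{equation}
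\item For some $\varepsilon\in(0,1)$ with $1/\varepsilon$ an integer,
\begin{equation}\label{I2}
\begin{aligned}
\gamma(1+\varepsilon,\theta)-f(\theta)&\ge\varepsilon(\mu-c_0/2)&&\text{to the right of }I_2,\\
f(\theta)-\gamma(1-\varepsilon,\theta)&\le\varepsilon c_0/2&&\text{to the left of }I_2.
\end{aligned}
\end{equation}
Indeed, for small $\varepsilon$ lemma \ref{tangent} gives these inequalities strictly on $[\theta_*,\infty)$ and $[0,1/\theta_*]$ respectively, and they extend slightly by continuity.
\end{itemize}

\subsection{A rearrangement which raises the typical score}\label{periodic}

For a non-empty word $u$ put $d_r=L(u^r,y)-L(u^{r-1},y)$, an integer between $0$ and $|u|$. An optimal alignment of $y$ with $u^{r+1}$ must cross one of $y$ with the middle $r-1$ copies of $u$. Exchanging their tails gives $d_{r+1}\le d_r$. For real $0\le a\le|u|$ and integer $1\le k\le|u|$ define
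\[A_{u,a}(y):=\max_{r\ge0}\big(L(u^r,y)-ar\big)=\sum_r(d_r-a)_+,\qquad \xi_{u,k}(y):=\#\{r:d_r\ge k\}.\]
For $a>0$ the maximum is attained at $r=\xi_{u,\lceil a\rceil}(y)$. Since each cell contains both letters, $\lfloor\#y/|u|\rfloor\le\xi_{u,k}(y)\le|y|$. Joining and splitting alignments gives
\begin{equation}\label{add}
0\le A_{u,a}(yy')-A_{u,a}(y)-A_{u,a}(y')\le|u|.
\end{equation}
So $\xi_{u,k}=A_{u,k-1}-A_{u,k}$ is also additive up to a bounded error.

The function $\Phi_u(a):=\lim_t t^{-1}\E A_{u,a}(Y(0,t])$ is convex, linear between consecutive integers, and strictly decreasing from $\mu$ to $0$. Let $h_u$ be its inverse. By concave duality,
\begin{equation}\label{dual}
\E L(u^r,Y(0,N])=\min_{0\le b\le\mu}\big(bN+rh_u(b)\big)+o(r+N).
\end{equation}
One may read $h_u(b)$ as the profit made by one copy of $u$ when a cell of $Y^\infty$ costs $b$. For a word given as a product of powers $w=u_1^{r_1}\cdots u_q^{r_q}$ we write $H_w:=\sum_ir_ih_{u_i}$. If $\Phi_u$ is not differentiable at $k\in(0,|u|)$, we call $\Phi_u(k)$ a {\it corner} of $u$. Finally, put $z_1=0^{l_-}1^{l_-}$ and $z_2=0^{l_-}1^{l_+}$.

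\begin{lemma}\label{dense}
The corners of all words form a dense subset of $(0,\mu)$.
\end{lemma}

\begin{proof}
For two words $u,v$ and $0\le a\le1$ put
\[\varphi_{u,v}(a):=\lim_{j\to\infty}\frac{A_{u,a|u|}(v^j)}{j|v|}.\]
This is a convex decreasing bijection of $[0,1]$. It is piecewise linear, with breakpoints among the multiples of $1/|u|$ and slopes between $-\Lambda$ and $-1/\Lambda$. The inequality $b\ge\varphi_{u,v}(a)$ says that prefixes of $u^\infty$ and $v^\infty$ with $p$ and $q$ letters have LCS length at most $ap+bq+o(p+q)$. Hence $\varphi_{v,u}=\varphi_{u,v}^{-1}$ and $\varphi_{u,u}(a)=1-a$.

Let $d(u,v)$ be the limiting proportion of letters left out by an LCS of equally long prefixes of $u^\infty$ and $v^\infty$. By convexity,
\begin{equation}\label{strict}
d(u,v)>0\quad\Longleftrightarrow\quad\varphi_{u,v}(a)<1-a\ \text{ for all }a\in(0,1).
\end{equation}
Letter frequencies show that $d(z_1,z_2)>0$. Deleting a letter changes $L$ by at most one, so $\varphi_{u,v}(a)$ and $\Phi_u(a|u|)$ are uniformly Lipschitz in the words with respect to $d$.

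Let $\mathcal A(u)$ be the closed set of all limits $\lim a_j$, where $a_j\in(0,1)$ is a breakpoint of some $\varphi_{u_j,v_j}$ and $d(u_j,u)\to0$. We claim that
\begin{equation}\label{transport}
\varphi_{u,v}(\mathcal A(u))\subset\mathcal A(v)\qquad\text{for all }u,v.
\end{equation}
Take $v_j'=v^Nv_j^{N'}$, where the second factor carries a proportion of about $1/j$ of the letters. By \eqref{add}, as $N,N'\to\infty$ the function $\varphi_{u_j,v_j'}$ tends to a convex combination of $\varphi_{u_j,v}$ and $\varphi_{u_j,v_j}$. The possible breakpoints form a fixed finite set, so for large $N,N'$ the point $a_j$ is a breakpoint of $\varphi_{u_j,v_j'}$. The inverse function $\varphi_{v_j',u_j}$ then has a breakpoint at $\varphi_{u_j,v_j'}(a_j)$. Since $d(v_j',v)\to0$, this proves \eqref{transport}.

Taking $v=u$ shows that each $\mathcal A(u)$ is invariant under $a\mapsto1-a$. Therefore $\mathcal A(z_1)$ is invariant under
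\[T(a):=1-\varphi_{v,z_1}\big(1-\varphi_{z_1,v}(a)\big)\]
and under $T^{-1}$. With $v=z_1^Nz_2^{N'}$ the same convex combination argument makes $d(z_1,v)$ positive and as small as we like. Then $T(a)>a$ on $(0,1)$, and $T$ is uniformly close to the identity. Its orbits thus run from $0$ to $1$ in small steps. As $\varphi_{z_1,z_2}$ has a breakpoint, we get $\mathcal A(z_1)=[0,1]$.

It remains to see that a breakpoint $k/|u|$ of $\varphi_{u,v}$ gives a corner $\Phi_u(k)$. The function $\xi_{u,k}-\xi_{u,k+1}$ is non-negative, additive up to a bounded error, and unbounded on the powers of $v$. Each such power occurs in $Y^\infty$ with positive frequency. So this function grows linearly along $Y^\infty$, which means that the slope of $\Phi_u$ changes at $k$.
\end{proof}

Let us explain the use of a corner $b_0$. At a price $b$ slightly above $b_0$, an alignment can delay its exit from a long power of $u$ by $D$ cells, at a cost of only $(b-b_0)D$. If $r$ alternations between $z_1$ and $z_2$ follow, the delay changes the score by a random amount of order $\sqrt{rD}$. Taking the better of the two options gains about $r/(b-b_0)$, whereas the alternations cost $O(r)$.

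\begin{lemma}\label{steer}
Let $J\subset(0,\mu)$ be compact. There are $c,C,x_0>0$ with the following property. Let $u$ have a corner $b_0$, and let $x_1>0$. For every large $r$ there is a product $W$ of powers of $u,z_1,z_2$ such that for all $b\in J$,
\[h_W(b)\ge H_W(b)-Cr+\frac{cr}{b-b_0}\,\mathbf 1\{x_1\le b-b_0\le x_0\}.\]
\end{lemma}

\begin{proof}
We take $W=u^N(z_1^Kz_2^K)^rz_1^{K'}$, choosing $K$, then $K'$, then $N$ large. In this proof $c$ and $C$ do not depend on $u$. Additive errors depending only on $u$ are absorbed into $Cr$.

{\it Crossing a power.} Fix $b\in J$. For $z\in\{u,z_1,z_2\}$ and $a=h_z(b)$, let $A_z(s,t)$ and $\xi_z(s,t)$ be the values of $A_{z,a}$ and $\xi_{z,\lceil a\rceil}$ at $Y(s,t]$. Reveal the cells of $Y^\infty$ one at a time. Let $U^z,V^z$ be the Doob martingales of $A_z(0,\bar t)$ and $\xi_z(0,\bar t)$, for a fixed $\bar t$ beyond all the times used below. By \eqref{add},
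\begin{equation}\label{mart}
\begin{aligned}
A_z(s,t)&=b(t-s)+U^z_t-U^z_s+O(1),\\
\xi_z(s,t)&=v_z(t-s)+V^z_t-V^z_s+O(1),
\end{aligned}
\end{equation}
with a constant $v_z\ge1/|z|$. The errors and the martingale increments are bounded in terms of $z$. To {\it cross} $z^k$ from time $s$ means to stop at the first $t$ with $\xi_z(s,t)\ge k$. Then $t-s$ is of order $k$, the overshoot is bounded, and
\begin{equation}\label{cross}
L(z^k,Y(s,t])-b(t-s)\ge kh_z(b)+U^z_t-U^z_s-O(1).
\end{equation}
For every bounded stopping time $\tau'$, independent repetition and \eqref{dual} give
\begin{equation}\label{stop}
h_W(b)\ge\E\big[L(W,Y(0,\tau'])-b\tau'\big].
\end{equation}
Crossing the factors of $W$ one after another and using optional stopping, we get $h_W(b)\ge H_W(b)-Cr$. From now on $x:=b-b_0$ lies in $[x_1,x_0]$, and $D:=\lceil c_1r/x^2\rceil$ with $c_1$ chosen below.

{\it The words $z_1,z_2$ fluctuate differently.} Put $\Delta=U^{z_1}-U^{z_2}$ and $a_i=h_{z_i}(b)/|z_i|$. Along powers of $z_1$, the difference $A_{z_1}-A_{z_2}$ grows at the rate $1-a_1-\varphi_{z_2,z_1}(a_2)$ per letter. Along powers of $z_2$, its negative grows at the rate $1-a_2-\varphi_{z_1,z_2}(a_1)$. By \eqref{strict} the sum of these rates is positive, uniformly on $J$. So one of two fixed finite patterns forces $\Delta$ to move by at least $1$. Consequently, for large $t$, the increment of $\Delta$ over $t$ steps after any stopping time has conditional variance at least $ct$.

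{\it Waiting.} Let the crossing of $u^N$ end at time $\tau$, and put
\[\Omega:=L(u^N,Y(0,\tau+D])-L(u^N,Y(0,\tau])-bD.\]
Write $b_0=\Phi_u(k)$. Since $\lceil h_u(b)\rceil\le k$ and $b_0$ is a corner, $\xi_{u,k+1}$ grows at a smaller rate than $\xi_u$. Hence $\xi_{u,k+1}(Y(0,\tau+D])<N$ with probability tending to one as $N\to\infty$. On this event, $N$ attains the maximum defining $A_{u,a'}(Y(0,\tau+D])$ for some $a'\le k$. The left inequality of \eqref{add} then gives $\Omega+bD\ge A_{u,k}(Y(\tau,\tau+D])$. Always $\Omega\ge-bD$. So for large $N$,
\[\E\Omega\ge-xD-|u|-1.\]

{\it Two schedules.} Cross the remaining factors of $W$ in two ways, starting at $\sigma_0=\tau$ and at $\sigma_0'=\tau+D$. For $1\le i\le2r$, let $\sigma_i,\sigma_i'$ be the times at which the two schedules finish the $i$-th of these factors, and put $D_i=\sigma_i'-\sigma_i$. Let $\iota$ be the first $i$ with $D_i\notin[D/2,2D]$, or $2r$ if there is none. If $K\ge CD$ and $i\le\iota$, then $\sigma'_{i-1}<\sigma_i<\sigma_i'$. Both schedules cross the same factor $z^K$, so almost additivity gives
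\[\xi_z(\sigma_i,\sigma_i')=\xi_z(\sigma_{i-1},\sigma_{i-1}')+O(1).\]
In particular $cD\le D_i\le CD$. By \eqref{mart}, $D_i-D$ equals $O(r)$ plus two martingale sums, whose terms have conditional variance at most $CD$. Doob's inequality gives $\PP(\iota=2r)\ge1/2$, provided $r/D$ is below a small constant.

At a time $T=\tau+D+CrK$ both schedules are inside the last factor $z_1^{K'}$. Let $S_1,S_2$ be the sums of the increments of $U^{z_1},U^{z_2}$ that they have collected by then. Both are centred. Let $Z$ be the part of $S_1-S_2$ collected after time $\tau+D$. It is the terminal value of a martingale which, at time $\sigma'_\iota$, equals
\[\sum_{1\le i\le\iota}\pm(\Delta_{\sigma_i'}-\Delta_{\sigma_i}).\]
This sum has second moment at least $crD$. It involves at most $CrD$ bounded increments, so its fourth moment is at most $C(rD)^2$. H\"older's and Jensen's inequalities give $\E|Z|\ge c\sqrt{rD}$.

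Given the first $\tau+D$ cells, $Z$ is centred and $S_1-S_2-\Omega-Z$ is known. A centred variable satisfies $\E|Z+a|\ge\E|Z|/2$ for every constant $a$. Therefore
\[\E\max(S_1,S_2+\Omega)\ge\tfrac12\E\Omega+\tfrac14\E|Z|.\]
At time $T$ choose the schedule attaining this maximum, and follow it to its end $\tau'$. This is a stopping time, so \eqref{cross} and \eqref{stop} give
\[h_W(b)\ge H_W(b)-Cr-xD/2+c\sqrt{rD}.\]
For small $c_1$ the last two terms add up to at least $c'r/x$. Finally choose $x_0$ so that $r/D\le x_0^2/c_1$ is as small as required.
\end{proof}

\begin{proposition}\label{pair}
Let $J\subset(0,\mu)$ be compact. There is $m_0$ such that for each multiple $m$ of $m_0$ there are two words $w,w'$, made of the same $m$ cells in different orders, with
\[H_{w'}(b)\ge H_w(b)+m/m_0\qquad(b\in J).\]
Each is a product of a fixed number of powers of fixed words, with exponents proportional to $m$.
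\end{proposition}

\begin{proof}
Divide $(0,\mu)$ into $q$ equal intervals, and use lemma \ref{dense} to choose a corner in each. Lemma \ref{steer}, with $x_1=\mu/q$ and a common large $r$, gives words $W_1,\dots,W_q$. Summing a harmonic series, we find for large $q$ that
\[\sum_i\big(h_{W_i}(b)-H_{W_i}(b)\big)\ge rq(c\log q-C)\ge1\qquad(b\in J).\]
Let $m_0=\sum_i\#W_i$ and $w'=W_1^{m/m_0}\cdots W_q^{m/m_0}$. To obtain $w$, write $W_1\cdots W_q$ as the product of powers given by lemma \ref{steer}, and multiply every exponent by $m/m_0$.
\end{proof}

\subsection{Raising the score of a box at small cost}\label{boost}

Writing the same word on both sides of a box raises its score by some $t$, at a cost $e^{Ct}$ in probability. We now lower this cost to $e^{\beta t}$, for any $\beta>0$, while still changing only $O(t)$ cells. The idea is to perform the operation at a few random places along the optimal path. There are many choices of places, and they can nearly be recovered from the result. The cost is therefore shared among the choices.

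A {\it resampling kernel} redraws a random set of cells of a word, the set being independent of the word. It preserves the law of i.i.d.\ cells. Consider boxes of given width and height, with contents $\omega=(x,y)$. A {\it booster} of gain $t$ and parameters $(H,\alpha,\beta)$ is a kernel $\mathcal K(\omega,\omega')$, of total mass one for {\it good} $\omega$ and zero for the others, such that:
\begin{enumerate}
\item[(B1)] $L(\omega')\ge L(\omega)+t$ whenever $\mathcal K(\omega,\omega')>0$;
\item[(B2)] $\psi(\omega'):=\sum_\omega\PP(\omega)\mathcal K(\omega,\omega')/\PP(\omega')\le e^{\beta t}$;
\item[(B3)] for every $\omega$, the $x'$-marginal of $\mathcal K(\omega,\cdot)$ is at most $e^{\alpha t}$ times a fixed resampling kernel applied to $x$, which redraws at most $Ht$ cells; and likewise for $y'$.
\end{enumerate}
By (B3), averaging $\psi$ over either one of its two words gives at most $e^{\alpha t}$.

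We say that $(H,\alpha,\beta)$ is {\it achievable at level $\kappa$} if there are $g,c>0$ and gains $t(s)\sim gs$ such that, for large $s$, all boxes of size $s$ and density at least $\kappa$ have a booster with these parameters and $\PP(\text{not good})\le e^{-cs}$. A {\it good box} is then a box of density at least $\kappa$ with good content.

\begin{lemma}\label{many}
Suppose some triple is achievable at level $\kappa$, and let $\kappa'>\kappa$. There is $c>0$ such that the following holds when $\ell$ and $s/\ell$ are large. In a box of size $s$ and density at least $\kappa'$, cutting the optimal path every $\ell$ steps gives at least $cs/\ell$ good boxes, except with probability $e^{-cs}$.
\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$. Call a box of size $\ell$ irregular if its score exceeds its value of $\gamma$ by $\epsilon\ell$, or if it has density at least $\kappa$ without being good. This has probability at most $e^{-c\ell}$. There are at most $(\ell+1)^{s/\ell}$ sequences of cuts, and for each of them the boxes are independent. So, outside an event of probability $e^{-cs}$, at most $\epsilon s/\ell$ boxes are irregular and the total score is at least $(\kappa'-\epsilon)s$. A box which is neither good nor irregular scores at most $(\kappa+\epsilon)\ell$, and no box scores more than $\Lambda\ell$. Now apply \eqref{cut}.
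\end{proof}

\begin{proposition}\label{cheap}
For each $\kappa>\kappa_0$ there is $H$ such that $(H,\beta,\beta)$ is achievable at level $\kappa$ for every $\beta>0$.
\end{proposition}

\begin{proof}
Fix a level $\kappa_1\in(\kappa_0,\kappa)$. At this level $\mu\min(M,N)-\gamma(M,N)\ge3gs$ for some $g>0$. Declare $\omega$ good if $L(\omega)\le\gamma(M,N)+gs$. Replace the first $\min(M,N)$ cells of both words by one fresh word, conditioned to have at least $\mu\min(M,N)-gs$ letters. This gains $gs$. It shows that $(1/g,\alpha,\beta_1)$ is achievable at level $\kappa_1$, for some finite $\beta_1$ and every $\alpha>0$.

It now suffices to prove the following step and to apply it finitely many times, starting from a small enough $\alpha$.

\smallskip\noindent{\it If $(H,\alpha,\beta)$ is achievable at a level above $\kappa_0$ and $\alpha\le\beta/2$, then $(H+\epsilon,\alpha+\epsilon,0.99\beta)$ is achievable at every higher level, for every $\epsilon>0$.}\smallskip

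Fix a large $\ell$, and put $t=t(\ell)$ and $R=e^{\beta t/40}$. Consider a box at the higher level, of size $s\to\infty$, and put $k=\lfloor s/R\rfloor$. A {\it chain} is a sequence of $k$ sub-boxes of size $\ell$ at the lower level, each to the upper right of the preceding one. A chain is determined by its left ends, lower ends and widths. So there are at most $\binom sk^2\ell^k\le(CR^2\ell)^k$ chains.

On the event of lemma \ref{many}, choose uniformly $k$ of the good boxes along the optimal path, and apply their boosters independently. Any given chain is chosen with probability at most $(C\ell/R)^k$. By \eqref{cut} the score rises by at least $t':=k(t-C)$. The resulting measure has density at most $(C\ell/R)^kS$ with respect to $\PP$, where
\[S(\omega'):=\sum_{\text{chains }\mathcal C}\ \prod_{b\in\mathcal C}\psi_b(\omega'_b).\]

To bound $S$, fix the modified chain $\mathcal C_0$. Call a box {\it free} if at least one of its two words shares no cell with the boxes of $\mathcal C_0$. A box which is not free has at most $3k\ell$ possible left ends and $3k\ell$ possible lower ends. So the number of chains with at most $k/4$ free boxes is at most
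\[\sum_{j\le k/4}\binom{3k\ell}{k-j}^2\binom sj^2\ell^k\le(C\ell^3)^kR^{k/2}.\]
By (B2) each of them contributes at most $e^{\beta tk}$ to $S$.

Let $S'$ be the contribution of the other chains. Apply the boosters at the non-random chain $\mathcal C_0$ to a content of law $\PP$, keeping only the mass on which they are defined. In a given chain, choose one untouched word in each free box. These words are disjoint, and independent of everything else. Averaging over them bounds the mean of the product by $e^{\beta tk-(\beta-\alpha)tk/4}$. By Markov's inequality and a sum over $\mathcal C_0$, the probability that our procedure yields $S'>e^{\beta tk}$ is at most
\[(CR^2\ell)^{2k}e^{-\beta tk/8}=\big(C^2\ell^2e^{-\beta t/40}\big)^k\le e^{-k}.\]
Hence $S\le(C\ell^3)^kR^{k/2}e^{\beta tk}$ except with probability $e^{-k}$.

Declare $\omega$ good if the event of lemma \ref{many} holds and this bound on $S$ has conditional probability at least $1/2$. The other contents have probability at most $e^{-cs}+2e^{-k}$. For good $\omega$, condition the procedure on the bound. The new kernel satisfies (B1) with gain $t'$, and its density in (B2) is at most
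\[2(C\ell^4)^kR^{-k/2}e^{\beta tk}=2(C\ell^4)^ke^{(79/80)\beta tk}\le e^{0.99\beta t'}\]
when $\ell$ is large.

For (B3), note that given $\omega$, the chosen chain is determined by its left ends and widths. There are at most $(CR\ell)^k$ such lists. Choose one uniformly, and apply the old resampling kernels on its intervals. This is a resampling kernel which redraws at most $kHt$ cells. It dominates the new $x'$-marginal up to the factor $2(C\ell^2)^ke^{\alpha tk}$. The same holds for $y'$. Since $\log\ell=o(t)$, taking $\ell$ large completes the step.
\end{proof}

\subsection{The rearrangement is biased}\label{bias}

Put $h(b):=\sup_\theta(f(\theta)-b\theta)$. Let $w$ be a product of powers with $m$ cells, as in proposition \ref{pair}, and let $K$ be a fixed integer. Splitting $Y(0,N']$ optimally among the factors and using \eqref{dual} and theorem \ref{bd}, we get, uniformly for $N'=O(m)$,
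\begin{equation}\label{Gamma}
\begin{gathered}
\E L\big(w\,X(m,Km],\,Y(0,N']\big)=\Gamma_w(N')+o(m),\\
\Gamma_w(N'):=\min_{0\le b\le\mu}\big(bN'+H_w(b)+(K-1)m\,h(b)\big).
\end{gathered}
\end{equation}
Suppose $N'/(Km)\in I_2$. Since $0\le H_w\le\Lambda m$, the minimum is at most $\mu\min(Km,N')-cKm+\Lambda m$. For large $K$ it is therefore not attained near $b=0$, where $h(b)$ is close to $\mu$, nor near $b=\mu$. So there is a compact $J\subset(0,\mu)$, depending only on $I_2$, which contains the minimizers for all large $K$ and all $w$. Take $w,w'$ from proposition \ref{pair} for this $J$. Then
\begin{equation}\label{gain}
\Gamma_{w'}(N')\ge\Gamma_w(N')+m/m_0\qquad\text{if }N'/(Km)\in I_2.
\end{equation}

Put $\zeta=\varepsilon c_0/10$, and fix a large multiple $K$ of $1/\varepsilon$ with $\zeta K\ge3\Lambda$. The words $w$ and $w'$ have the same probability, which we call $2\delta$. Let $m\to\infty$ and set
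\[m_1:=Km,\qquad m_2:=Km^2,\qquad M:=m\lceil\delta^{-4}\rceil .\]
Thus $\delta\ge M^{-1/4}$, and $\log M$ is of order $m$.

For $0\le\lambda\le1$, perturb the law of $m$ i.i.d.\ cells by moving the mass $\lambda\delta$ from $w$ to $w'$. The new law has density between $1/2$ and $3/2$. In this subsection $X$ has $M$ cells and consists of independent {\it windows} with this law, while $Y=Y(0,N]$ with $N/M\in I_0$. All estimates are uniform in $\lambda$ and $N$.

The {\it deficit} of a box is $L(X,Y)$ minus the sum of three scores: that of the box, and those of the boxes joining it to $(0,0)$ and to $(M,N)$. Let $\mathcal N(d)$ be the set of lower left corners of boxes with width $m_2$, slope in $I_2$ and deficit at most $d$.

\begin{lemma}\label{thin}
For every constant $C_1$ we have $\E|\mathcal N(C_1\log M)|\le M^{1+o(1)}$.
\end{lemma}

\begin{proof}
Choose $\kappa>\kappa_0$ below all the densities of slopes in $I_2$, and take $H$ from proposition \ref{cheap}. Choose a large $A$, depending on $H$ and $C_1$, and then a small $\beta$. We use boosters with parameters $(H,\beta,\beta)$, for a size $\ell=O(\log M)$ with gain $t\sim A\log M$. Let $\mathcal Z$ be the set of good boxes of size $\ell$ and deficit at most $2C_1\log M$.

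Fix a box $b$ of size $\ell$ and density at least $\kappa$. Its columns meet $O(1)$ windows. We may give these windows the unperturbed law, since this changes all probabilities by bounded factors. Apply the booster to the content $(x,y)$ of $b$, obtaining $(x',y')$.

Let $y_1$ be a fixed interval of $Y$ disjoint from $y$. If $x'$ came from the resampling kernel of (B3), then, given everything but the old and new values of the redrawn cells, $L(x',y_1)-L(x,y_1)$ would be a centred function of at most $2Ht$ independent cells. By (B3) and theorem \ref{bd}, it exceeds $t/4$ with probability at most $2e^{\beta t-ct/H}$. The same holds for $L(x_1,y')-L(x_1,y)$, where $x_1$ is an interval of $X$ disjoint from $x$. For large $A$ and small $\beta$, all these $O(M^2)$ differences are at most $t/4$, except with probability $M^{-3}$.

Suppose they are, and that $b\in\mathcal Z$. By (B1) the total score has risen by at least $t-2C_1\log M>3t/4$. If the new optimal path avoided the closed rectangle $b$, it would cross the columns of $b$ and the rows of $b$ at separate places. By \eqref{cut} the total score would then have risen by at most $t/2+C$. So the new optimal path meets $b$, and (B2) gives
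\[\PP(b\in\mathcal Z)\le Ce^{\beta t}\,\PP(\text{the optimal path meets }b)+CM^{-3}.\]
There are $O(M^2\ell)$ boxes of size $\ell$, and a path meets $O(M\ell^3)$ of them. Hence $\E|\mathcal Z|\le M^{1+\beta A+o(1)}$.

By lemma \ref{many}, every box of width $m_2$ and slope in $I_2$ has a good box along its own optimal path, except with probability $e^{-cm^2}$. Here the union over boxes and the perturbation of the windows cost only $e^{O(m)}$. The deficit of the small box exceeds that of the large one by at most $C$. So each point of $\mathcal N(C_1\log M)$ is within distance $Cm_2$ of a box of $\mathcal Z$. Since $\beta$ can be taken arbitrarily small after $A$ is fixed, the lemma follows.
\end{proof}

From now on $i$ is uniform among the multiples of $m$ in $[0,M-m_2]$, and independent of the words.

\begin{lemma}\label{margin}
Let $Q\in\{\varepsilon m_1,\varepsilon m_2\}$. With probability $1-o(1)$, inserting $Q/m$ fresh windows after cell $i$ raises $L(X,Y)$ by at most $(\mu-c_0)Q$, and deleting $X(i,i+Q]$ lowers it by at least $c_0Q$.
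\end{lemma}

\begin{proof}
An insertion is the reverse of a deletion from a word of $M+Q$ cells. A deletion is the reverse of an insertion into a word of $M-Q$ cells. So it suffices to show, for words of $M\pm Q$ cells, that with probability $1-o(1)$ a deletion loses at most $(\mu-c_0)Q$ and an insertion gains at least $c_0Q$.

Condition on $i$ modulo $Q$, and cut the optimal path at the columns of this class. This gives contents $(x_k,y_k)$ of width $Q$. Let $x_k^\circ$ be fresh words of the same law as $x_k$. Lemma \ref{part} applies to $L(x_k,y_k)$ and to $L(x_k^\circ x_k,y_k)$ with total error $o(M)$, because the perturbation affects $O(\delta M)=o(M)$ cells on average. Let $a+b\theta$ support $f$ at $N/M$. By \eqref{cut},
\[\E\sum_k\big(aQ+b\,\#y_k-\gamma(Q,\#y_k)\big)\le\gamma(M,N)-\E L(X,Y)+o(M)=o(M).\]
The terms are non-negative, and at least $cQ$ when the slope $\theta_k=\#y_k/Q$ is outside $I_1$. Thus, for all but an expected proportion $o(1)$ of the indices, $\theta_k\in I_1$ and
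\[L(x_k,y_k)=Qf(\theta_k)+o(Q),\qquad L(x_k^\circ x_k,y_k)=Q\gamma(2,\theta_k)+o(Q).\]
Deleting $x_k$ loses at most $L(x_k,y_k)+C$. Inserting $x_k^\circ$ gains at least $L(x_k^\circ x_k,y_k)-L(x_k,y_k)-C$. Now use \eqref{c0}.
\end{proof}

Let $X^{i,w}$ be the word $X$ with the window $(i,i+m]$ set equal to $w$.

\begin{proposition}\label{biased}
For large $m$ we have $\E\big[L(X^{i,w'},Y)-L(X^{i,w},Y)\big]\ge m/(3m_0)$.
\end{proposition}

\begin{proof}
Let $m'\in\{m_1,m_2\}$. Consider three words $x$: the word $X(i,i+m']$, the same word without its first $\varepsilon m'$ cells, and the same word preceded by the $\varepsilon m'$ fresh cells of lemma \ref{margin}. Call the point $(i,j)$ {\it typical at scale $m'$} if each of them satisfies
\[\big||x|-\mu\#x\big|\le\zeta m',\qquad\big|L(x,Y(j,j+N'])-\gamma(\#x,N')\big|\le\zeta m'\]
for all $N'\le\lceil2\theta_*m'\rceil$. By monotonicity the second bound then holds for every $N'$. At scale $m_1$ we also require, for $v\in\{w,w'\}$ and $N'\le\theta_*m_1$, that
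\begin{equation}\label{typ}
\big|L\big(v\,X(i+m,i+m_1],\,Y(j,j+N']\big)-\Gamma_v(N')\big|\le m/(4m_0).
\end{equation}
By theorem \ref{bd} and \eqref{Gamma}, a given point fails to be typical with probability at most $e^{-cm'}$.

Take a box of width $m'$ and deficit at most $\zeta m'$, with a typical lower left corner $(i,j)$. If its slope is to the right of $I_2$, then by \eqref{I2} the insertion gains at least $\varepsilon m'(\mu-c_0/2)-3\zeta m'$. If it is to the left, the deletion loses at most $\varepsilon m'c_0/2+3\zeta m'$. Both contradict the conclusion of lemma \ref{margin}. Hence, with probability $1-o(1)$, all such boxes have slope in $I_2$.

Now let $p$ be the first point in column $i$ of the optimal path of $(X^{i,w},Y)$. Let $b_1,b_2$ be the boxes from $p$ to the first points of this path in columns $i+m_1$ and $i+m_2$. Their deficits for $(X,Y)$ are at most $2\Lambda m+C\le3\Lambda m\le\zeta m_1$. At scale $m_2$ all points are typical with probability $1-o(1)$, by a union bound. So $b_2$ has slope in $I_2$, and $p\in\mathcal N(3\Lambda m)$, with probability $1-o(1)$.

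Whether a fixed point $q$ is typical at scale $m_1$ depends on $O(m)$ cells, those of $X$ forming whole windows. Redraw them. The new pair of words has the same law as the old one and is independent of the old cells, and all deficits change by $O(m)$. Therefore
\[\PP\big(q\in\mathcal N(3\Lambda m),\ q\text{ not typical at scale }m_1\big)\le e^{-cm}\,\PP\big(q\in\mathcal N(Cm)\big).\]
Sum over $q$ and average over $i$. By lemma \ref{thin} the result is at most $e^{-cm}M^{o(1)}=o(1)$.

Thus, with probability $1-o(1)$, the point $p$ is typical at scale $m_1$ and $b_1$ has slope in $I_2$. On this event we realign inside $b_1$. By \eqref{gain} and \eqref{typ}, changing $w$ into $w'$ gains at least $m/(2m_0)-C$. Off this event it loses at most $\Lambda m$.
\end{proof}

\subsection{From the bias to the variance}\label{end}

Let $\nu$ be the law of the perturbed word of $M$ cells at $\lambda=1$. Its mean length is $\mu M$, because $|w|=|w'|$. Let $\bar L(y)$ be the mean of $L(x,y)$ when $x$ has law $\nu$. We return to unperturbed sequences and put
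\[G(N):=\E\bar L(Y(0,N])-\E L(X(0,M],Y(0,N]).\]
The derivative in $\lambda$ of the perturbed mean score is $\delta$ times the sum, over all windows, of the mean effect of changing $w$ into $w'$. The last $m_2/m$ windows are negligible, so proposition \ref{biased} gives
\begin{equation}\label{better}
G(N)\ge\frac{\delta M}{4m_0}\quad\text{if }N/M\in I_0,\qquad G(N)\ge-\Lambda\delta M\quad\text{for all }N.
\end{equation}

We now fix a large $m$, and with it $M$, and let the number $n$ of letters tend to infinity. Put $r=\lfloor(n/\mu-n^{2/3})/M\rfloor$. Let $X',Y'$ consist of the complete cells among the first $n$ letters of the two sequences. Each has between $rM$ and $rM+O(n^{2/3})$ cells, outside an event of probability $e^{-cn^{1/3}}$. This event contributes $o(1)$ to the expectations below, and we ignore it.

Cut the optimal path of $(X',Y')$ at the columns $M,2M,\dots,rM$. This gives contents $(x_k,y_k)$ for $k\le r$. Since $\E L_n=f(1)rM+o(n)$, lemma \ref{part} and \eqref{cut} give
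\[\E\sum_{k\le r}\Big(\tfrac12f(1)(M+\#y_k)-\gamma(M,\#y_k)\Big)\le Cr\sqrt{M\log M}\]
for large $n$, with $C$ independent of $M$. By the choice of $I_0$, the expected proportion of slopes $\#y_k/M$ outside $I_0$ is $O(\sqrt{\log M/M})$. Apply lemma \ref{part} to $\bar L$ as well, and use \eqref{better} and $\delta M\ge M^{3/4}$. If $m$ was chosen large enough, then
\begin{equation}\label{sum}
\E\sum_{k\le r}\big(\bar L(y_k)-L(x_k,y_k)-C\big)\ge r\Big(\frac{\delta M}{8m_0}-C'\sqrt{M\log M}\Big)\ge r .
\end{equation}

Our random modification replaces each of $x_1,\dots,x_r$, independently with probability $n^{-1/2}$, by a fresh word of law $\nu$. Let $\tilde L_n$ be the LCS length of the first $n$ letters afterwards. The total change in length is centred and has variance $O(\sqrt n)$. So returning to exactly $n$ letters costs $O(n^{1/4})$ on average. Realigning inside the replaced boxes, we obtain from \eqref{cut} and \eqref{sum} that
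\[\E\tilde L_n-\E L_n\ge rn^{-1/2}-O(n^{1/4})\ge c\sqrt n .\]

Let $\chi$ be the variance of the density of $\nu$ with respect to $M$ i.i.d.\ cells. It is finite and does not depend on $n$. The density $\rho$ of the modified sequences with respect to the original ones satisfies $\E\rho^2=(1+\chi/n)^r\le e^\chi$. By the Cauchy--Schwarz inequality,
\[c^2n\le\big(\E\tilde L_n-\E L_n\big)^2=\mathrm{Cov}(L_n,\rho)^2\le e^\chi\,\VAR[L_n].\]
Together with the upper bound of subsection \ref{cells}, this proves theorem \ref{main}. \hfill$\blacksquare$

\end{document}
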